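# THE OPTIMAL DETERMINISTIC EVALUATION COMPLEXITY OF UNCONSTRAINED NONLINEAR PSEUDO-MONOTONE EQUATIONS IN EVERY DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $F:\mathbb R^n\to\mathbb R^n$ be pseudo-monotone and $L$-Lipschitz, with a zero within distance $R$ of the initial point. Yin, Huang, Jian and Han showed that an inertial-relaxed projection method reaches $\|F(x)\|\le\varepsilon$ in $\mathcal O(\varepsilon^{-4})$ iterations, and the extragradient method is known to need $\mathcal O(\varepsilon^{-2})$. We prove that, for all $n\ge1$ and $0<\varepsilon\le LR/4$, the optimal worst-case number of evaluations of $F$ for deterministic methods that know $L$ and $R$ is
$$\Theta\Big(n\log\Big(1+\frac{L^2R^2}{n\varepsilon^2}\Big)\Big),$$
with absolute constants. The upper bound is attained by a separating-hyperplane method based on Gaussian centroids, whose arithmetic cost is not counted. The lower bound uses mappings defined on the whole space and places no span restriction on the method. Both bounds extend to every concave modulus of continuity, up to a factor of two in the residual.

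*Mathematics subject classification:* 65H10, 65K10, 90C56, 90C60.

*Key words:* Pseudo-monotone equations, Separating hyperplane, Evaluation complexity, Lower bound, Modulus of continuity.

## 1. Introduction

We study the system
$$F(x)=0,\tag{1.1}$$
where $F:\mathbb R^n\to\mathbb R^n$ is continuous and pseudo-monotone, that is,
$$F(y)^\top(x-y)\ge0\ \Rightarrow\ F(x)^\top(x-y)\ge0,\qquad\forall\,x,y\in\mathbb R^n.\tag{1.2}$$
In particular, every solution $x^*$ satisfies the Minty condition
$$F(x)^\top(x-x^*)\ge0,\qquad\forall\,x\in\mathbb R^n.\tag{1.3}$$

Derivative-free projection methods, which descend from the scheme of Solodov and Svaiter [15], use (1.3) to separate the current point from the solutions. Non-asymptotic estimates for inertial versions can be found in [6, 9]. Our starting point is the theorem of Yin, Huang, Jian and Han [16, Theorem 4.2]. For a locally Lipschitz pseudo-monotone mapping with a zero, their inertial-relaxed three-term conjugate gradient projection method has best residual $\mathcal O(k^{-1/4})$ after $k$ iterations.

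Other methods have better guarantees. Suppose that $F$ is $L$-Lipschitz and $\|x_0-x^*\|\le R$. Dang and Lan [3, Theorem 4.3] proved that the extragradient method needs $\mathcal O(L^2R^2/\varepsilon^2)$ evaluations, and they also treated Hölder continuous mappings. Cutting-plane methods apply under generalized monotonicity as well [1, 4]. For (1.1), the classical center-of-gravity argument [12] gives $\mathcal O(n\log(LR/\varepsilon))$ evaluations. For monotone mappings, the optimal dimension-free order is $LR/\varepsilon$ [17]; see [13] for a recent extension beyond Lipschitz continuity. The lower bound for monotone mappings carries over to (1.1), but it does not match these upper bounds.

This leads to the following question: *what is the best possible bound for (1.1), as a function of both the accuracy and the dimension?* We answer it for deterministic methods. Put
$$\Psi_n(Q):=n\log\Big(1+\frac{Q^2}{n}\Big).$$
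Let $\omega$ be a concave modulus of continuity and let $0<\delta\le R$. For pseudo-monotone mappings with modulus $\omega$ and a zero within distance $R$ of $x_0$, the results are as follows.

- A method that knows $R$ and $\delta$ reaches residual $\omega(\delta)$ in $\mathcal O(\Psi_n(R/\delta))$ evaluations (Theorem 3.1). It needs the modulus only on a ball, so it covers the mappings considered in [16].
- No deterministic method can guarantee a residual below $\omega(\delta)/2$ within $c\,\Psi_n(R/\delta)$ evaluations, where $c>0$ is absolute (Theorem 4.1). This holds in every dimension and is the main work of the paper.
- Consequently, the complexity of the Lipschitz class is $\Theta(\Psi_n(LR/\varepsilon))$ for $\varepsilon\le LR/4$. The Hölder classes are settled in the same way (Corollary 4.1).

The new upper bound can be smaller than both earlier ones by an unbounded factor. If $L^2R^2/\varepsilon^2=n\log n$, both of them have order $n\log n$, whereas the true order is $n\log\log n$. Table 1.1 summarizes the comparison.

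**Table 1.1.** Bounds for reaching $\|F(x)\|\le\varepsilon$ with a Lipschitz mapping.

| Method | Mapping | Upper bound | Work per iteration |
|---|---|---|---|
| Inertial-relaxed projection [16] | Pseudo-monotone | $\mathcal O(\varepsilon^{-4})$ | Vector operations |
| Extragradient [3] | Pseudo-monotone | $\mathcal O(L^2R^2/\varepsilon^2)$ | Vector operations |
| Center of gravity, cf. [12] | Pseudo-monotone | $\mathcal O(n\log(LR/\varepsilon))$ | A centroid |
| Anchored extragradient [17] | Monotone only | $\mathcal O(LR/\varepsilon)$ | Vector operations |
| **Algorithm 2.1** | **Pseudo-monotone** | $\mathcal O(\Psi_n(LR/\varepsilon))$, **optimal among deterministic methods for every $n$** | **A centroid** |

Section 2 specifies the model and the algorithm. Section 3 proves the upper bound, Section 4 proves the lower bound, and Section 5 concludes.

## 2. Motivation and Algorithm

We write $\|\cdot\|$ for the Euclidean norm and the associated operator norm. A *concave modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. Given $x_0\in\mathbb R^n$, let $\mathcal F_n(\omega,R)$ be the class of pseudo-monotone mappings that have a zero within distance $R$ of $x_0$ and satisfy
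$$\|F(x)-F(y)\|\le\omega(\|x-y\|),\qquad\forall\,x,y\in\mathbb R^n.$$

A *deterministic method* evaluates $F$ at points $q_1,q_2,\dots$. Each $q_i$ is an arbitrary function of $F(q_1),\dots,F(q_{i-1})$ and of $n,x_0,\omega,R$ and the target accuracy. The output counts as an evaluation point, and a method that has stopped is regarded as repeating its last point.

Two evaluations of $F$ either give a small residual or produce a cut that $x^*$ satisfies with margin $\delta/2$. The center-of-gravity argument uses only the ball of radius $\delta/2$ about $x^*$ that survives these cuts. However, a whole intersection of slabs survives, and this set can be much larger than the ball. A Gaussian measure detects the difference.

**Algorithm 2.1.**

**Step 0.** Input $x_0$, $0<\delta\le R$ and $\varepsilon>0$. Let $\mathbb P$ be the Gaussian measure with mean $x_0$ and covariance $\sigma^2I$, where $\sigma^2=\delta^2/16+R^2/n$. Set $\Omega_0=\mathbb R^n$ and $k=0$.

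**Step 1.** If $\|x_k-x_0\|>R+\delta$, set $d_k=(x_k-x_0)/\|x_k-x_0\|$ and go to Step 4.

**Step 2.** Evaluate $F(x_k)$ and stop if $\|F(x_k)\|\le\varepsilon$. Otherwise set $z_k=x_k-\delta F(x_k)/\|F(x_k)\|$.

**Step 3.** Evaluate $F(z_k)$ and stop if $\|F(z_k)\|\le\varepsilon$. Otherwise set $d_k=F(z_k)/\|F(z_k)\|$.

**Step 4.** Set
$$\Omega_{k+1}=\{x\in\Omega_k: d_k^\top(x-x_k)\le0\},\qquad x_{k+1}=\frac1{\mathbb P(\Omega_{k+1})}\int_{\Omega_{k+1}}x\,d\mathbb P(x).$$
Increase $k$ by one and return to Step 1.

**Remark 2.1.** Strict cuts obtained from an extragradient step are used in an ellipsoid method in [1]. The comparison of two Gaussian measures in Lemma 3.2 is in the spirit of the Bayesian regret bounds of Kakade and Ng [8]. Step 4 uses no evaluation of $F$, but it is expensive, and we make no claim about running time.

## 3. Convergence

**Assumption 3.1.** There is a point $x^*$ with $\|x^*-x_0\|\le R$ that satisfies (1.3). Moreover, $\|F(x)-F(y)\|\le\varepsilon$ whenever $x$ and $y$ are within distance $3R$ of $x_0$ and $\|x-y\|\le\delta$.

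We use two published inequalities.

(i) For a log-concave probability density on $\mathbb R^n$, every closed half-space containing the centroid has probability at least $1/e$ [10, Lemma 5.12].

(ii) If $(\xi_1,\dots,\xi_k)$ is a centered Gaussian vector and $\tau>0$, then $\Pr(\max_i|\xi_i|\le\tau)\ge\prod_i\Pr(|\xi_i|\le\tau)$ [14].

The first lemma gives the margin of each cut.

**Lemma 3.1.** *Under Assumption 3.1, every vector $d_k$ satisfies $d_k^\top(x^*-x_k)\le-\delta/2$.*

*Proof.* If $d_k$ comes from Step 1, then $d_k^\top(x^*-x_k)\le R-\|x_k-x_0\|<-\delta$.

Otherwise, $x_k$ and $z_k$ lie within $3R$ of $x_0$. Both $\|F(x_k)\|$ and $\|F(z_k)\|$ exceed $\varepsilon\ge\|F(x_k)-F(z_k)\|$. Hence
$$2F(x_k)^\top F(z_k)\ge\|F(x_k)\|^2+\|F(z_k)\|^2-\varepsilon^2\ge\|F(x_k)\|\,\|F(z_k)\|.$$
Thus $d_k^\top(z_k-x_k)\le-\delta/2$. By (1.3), $d_k^\top(x^*-z_k)\le0$, and we add the two inequalities. □

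**Lemma 3.2.** *Under Assumption 3.1, with $u=16R^2/(n\delta^2)$, every set $\Omega_k$ generated by the algorithm satisfies*
$$(1+u)^{-n}\,0.95^k\le\mathbb P(\Omega_k)\le(1-1/e)^k.$$
*In particular, Step 4 is well defined.*

*Proof.* By Lemma 3.1, $\Omega_k$ contains $x^*+\Sigma$, where
$$\Sigma=\{v:|d_i^\top v|\le\delta/2\ \text{for all } i<k\}.$$
Let $\phi_s$ be the centered Gaussian density with covariance $s^2I$. Since $\Sigma=-\Sigma$,
$$\mathbb P(x^*+\Sigma)=e^{-\|x^*-x_0\|^2/(2\sigma^2)}\int_\Sigma\phi_\sigma(v)\cosh\frac{(x^*-x_0)^\top v}{\sigma^2}\,dv\ge e^{-R^2/(2\sigma^2)}\int_\Sigma\phi_\sigma.$$
We have $\sigma^2=(1+u)\delta^2/16$. Therefore $\phi_\sigma\ge(1+u)^{-n/2}\phi_{\delta/4}$ and
$$R^2/\sigma^2=nu/(1+u)\le n\log(1+u).$$
A standard normal variable lies in $[-2,2]$ with probability greater than $0.95$, so (ii) gives $\int_\Sigma\phi_{\delta/4}\ge0.95^k$. This proves the lower bound. The upper bound follows by applying (i) to $\mathbb P$ conditioned on each $\Omega_i$. □

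**Theorem 3.1.** *Under Assumption 3.1, Algorithm 2.1 stops at a point with residual at most $\varepsilon$ after at most*
$$2+5n\log\Big(1+\frac{16R^2}{n\delta^2}\Big)$$
*evaluations. This applies to every $F\in\mathcal F_n(\omega,R)$ when $\varepsilon\ge\omega(\delta)$.*

*Proof.* Since $\log\big(0.95/(1-1/e)\big)>2/5$, Lemma 3.2 bounds the number of cuts by $\frac52n\log(1+u)$. Each cut uses at most two evaluations, and so does the final iteration. □

For comparison with [16, Theorem 4.2], we restate this as a rate.

**Corollary 3.1.** *Let $F$ be pseudo-monotone and locally Lipschitz, with a zero within distance $R$ of $x_0$. Let $L>0$ be a Lipschitz constant on the ball of radius $3R$ about $x_0$. Given $N\ge82$, put*
$$\delta=\frac{4R}{\sqrt{n\,(e^{(N-2)/(5n)}-1)}},\qquad\varepsilon=L\delta.$$
*Then Algorithm 2.1 finds a point with $\|F(x)\|\le L\delta$ within $N$ evaluations.*

*Proof.* The quantity under the square root is at least $(N-2)/5\ge16$. Hence $\delta\le R$, and Theorem 3.1 applies. □

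## 4. Evaluation-complexity Analysis

We now show that Theorem 3.1 is optimal. The letters $c$ and $C$ denote positive absolute constants whose values may change.

The hard mapping is the unit normal field of a shrinking family of convex sets $\{x:f(x,t)\le1\}$. The parameter $t(x)$ of the boundary through $x$ has gradient $-\nabla f/\partial_tf$. To make the field Lipschitz, we therefore arrange that $\|\nabla\partial_tf\|\le C\partial_tf$. A sum of $T$ exponentials has this property, but it needs a margin of order $\log T$ in every cut, which would spoil the bound. We avoid that loss by confining the sets to a neighborhood of the nondecreasing sequences. There, a constraint on a long average makes earlier constraints on shorter averages inactive.

### 4.1. Combining many scales

Let $\psi(\tau)=\log(1+e^\tau)$. Since $\psi'=1-e^{-\psi}$,
$$0<\psi''\le\psi'\le\min\{1,\psi,e^\tau\},\qquad\psi^2(1-\psi'^2)\le2.\tag{4.1}$$
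The function in the next lemma is a smooth relative of the nested group thresholding in [7]. Its derivative bounds do not depend on the number of groups.

**Lemma 4.1.** *Let a Euclidean variable $u=(u^0,\dots,u^J)$ be split into groups. There are a smooth convex function $\Phi\ge1$, nondecreasing in each coordinate on the nonnegative orthant, and smooth functions $0<w_j\le1$, such that $\nabla_{u^j}\Phi=w_ju^j$ and:*

(a) *$\Phi(0)\le2$ and $\|u^j\|\le\Phi(u)+256j^4$;*

(b) *$\|\nabla\Phi\|\le1$, $\|\nabla\log w_j\|\le5$ and $\|\nabla^2\Phi\|\le6$;*

(c) *with $\Delta=\Phi^{-2}+1/600$, we have $\sum_jw_j^2\le\Delta$ and $\|\nabla\Phi\|^2\ge1-3\Delta$.*

*Proof.* Let $\rho_j=(j+1)^2$ and $h_J=h_J'=0$. Define, by downward recursion,
$$D_j=\big(\rho_j^2+\|u^j\|^2+h_j^2\big)^{1/2},\qquad h_j=\rho_j\,\psi\Big(\frac{D_{j+1}}{\rho_j}-256(j+1)\Big)\quad(j<J).$$
For $j<J$, let $h_j'$ be the value of $\psi'$ at the same argument. Set
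$$\Phi=D_0,\qquad\gamma_0=1,\qquad w_j=\gamma_j/D_j,\qquad\gamma_{j+1}=w_jh_jh_j'.$$
By induction, each $D_j$ is smooth, convex, $1$-Lipschitz and nondecreasing on the orthant. Also $\gamma_j\le1$ and $0<w_j\le1$. The chain rule gives $\nabla_{u^j}\Phi=w_ju^j$.

(a) At $u=0$, the inequality $D_{j+1}\le2\rho_{j+1}$ implies $h_j\le\rho_j\log2$ and hence $D_j\le2\rho_j$. Thus $\Phi(0)\le2$. For general $u$, the inequality $\psi(\tau)\ge\tau$ gives $D_{j+1}\le D_j+256(j+1)^3$. Summing proves the second claim.

(b) We have $w_j=D_j^{-1}\prod_{i<j}h_ih_i'/D_i$. By (4.1), each of $\log D_i$, $\log h_i$ and $\log h_i'$ has gradient of norm at most $1/\rho_i$. Thus $\|\nabla\log w_j\|\le3\sum_i1/\rho_i<5$. The Hessian of $\Phi$ is a diagonal matrix with entries $w_j$, plus a matrix of Frobenius norm at most $5\|\nabla\Phi\|$.

(c) We have $\rho_0w_0=1/\Phi$. Let $j\ge1$. If $D_j\ge128j^3$, then $\rho_jw_j\le\rho_j/D_j\le1/(32j)$. Otherwise,
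$$\rho_jw_j\le\gamma_j\le h_{j-1}'\le e^{-128j}\le1/(32j).$$
Hence $\sum_j\rho_j^2w_j^2\le\Delta$. Finally,
$$\gamma_j^2-\gamma_{j+1}^2=w_j^2\|u^j\|^2+w_j^2\big(\rho_j^2+h_j^2(1-h_j'^2)\big)\le w_j^2\|u^j\|^2+3\rho_j^2w_j^2.$$
Summing, with $\gamma_0=1$ and $\gamma_{J+1}=0$, completes the proof. □

### 4.2. A constraint that advances one coordinate at a time

Let $T=64^J$, where $J\ge0$ is an integer. For an integer interval $I\subseteq\{1,\dots,3T\}$, put $e_I=\mathbf 1_I/\sqrt{|I|}$. For $a\in\mathbb R^{3T}$, define
$$\|a\|_\star=\max_I|e_I^\top a|\le\|a\|.$$
Setting a final segment of the coordinates to zero does not increase $\|\cdot\|_\star$. Given $H>0$, let
$$M=\{y\in\mathbb R^{3T}:0\le y_1\le\dots\le y_{3T}\le H\},$$
and let $N_M(y)$ be the normal cone of $M$ at $y$. A pair $(a,y)$ is *admissible* if $y\in M$ and $\|a-y\|_\star\le2$. In this subsection, $\nabla$ refers to the variable $a$.

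**Lemma 4.2.** *There is an absolute constant $H\ge1$ with the following property. For every $T=64^J$, there are a number $g_*\in(0,1/4]$ and a smooth function $G:\mathbb R^{3T}\times\mathbb R\to\mathbb R$, convex in $a$, with $\partial_tG>0$ and $G(\cdot,0)\ge0$, such that for every admissible $(a,y)$ and every $t\in[0,T]$:*

(i) *$G(a,0)=0$ and $\nabla G(a,0)=0$. If $y=0$, then $G(a,T)=g_*$ and $\nabla G(a,T)=0$.*

(ii) *If $G(a,t)\le1$, then at $(a,t)$,*
$$\|\nabla G\|\le\tfrac12,\qquad\|\nabla^2G\|\le C,\qquad\|\nabla\partial_tG\|\le C\,\partial_tG.$$

(iii) *If $\frac12\le G(a,t)\le1$, then $\|\nabla G(a,t)+\eta\|\ge c$ for all $\eta\in N_M(y)$.*

(iv) *If $k\in\{1,\dots,T\}$ and $a_i=H$ for all $i\ge k$, then $G(a,k)>1$, and $\nabla G(a,t)$ is supported in $\{1,\dots,k\}$ for $t\le k$.*

*Proof.* We use three absolute constants, chosen in this order: a small $\kappa\le1/100$, a large $A$, and a small $\mu\le1/4$. Within the proof, $c$ and $C$ do not depend on them. We require
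$$A2^j\ge\kappa^{-1}+256j^4+10j+15\qquad(j\ge0),\tag{4.2}$$
and put
$$H=8A,\qquad m_j=64^j,\qquad\alpha_j=A4^{-j}.$$
For an interval $I$ of length $m_j$, let $b_I(a)=e_I^\top a-A2^j$. Fix a smooth nondecreasing function $\chi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Write $\chi_k(t)=\chi(t-k+1)$.

We will use the following bound twice:

> (B) Consider a family of vectors $8^{-j}\mathbf 1_E$ with $|E|\le128m_j$, containing at most $128$ vectors for each $j\ge0$. Its Gram matrix has norm at most $C$.

Indeed, the inner product of vectors with indices $j$ and $j'$ is at most $128\cdot8^{-|j-j'|}$, so the row sums are bounded.

**(1) The block terms.** Define
$$\varphi_j(\beta)=\int_{-\infty}^\beta\chi(\tau)\,\psi'(\tau-10j-10)\,d\tau.$$
This function is smooth and convex, and it vanishes for $\beta\le0$. It satisfies $0\le\varphi_j'\le1$ and $\varphi_j''\le C$. Comparison with $\psi(\beta-10j-10)$ shows that
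$$\varphi_j(\beta)\ge\beta-10j-11,\qquad\varphi_j(\beta)\ge1\ \Rightarrow\ \varphi_j'(\beta)\ge\tfrac12.\tag{4.3}$$
For $\beta\ge2$, we have $\varphi_j''\le\varphi_j'$, and integration over $[\beta-1,\beta]$ gives $\varphi_j'\le e\varphi_j$. For $0<\beta<2$, all of $\varphi_j,\varphi_j',\varphi_j''$ are at most $Ce^{-10j}$. Therefore
$$0\le(\varphi_j\varphi_j')'\le4\varphi_j\varphi_j'+Ce^{-20j}\mathbf 1_{\{\beta>0\}}.\tag{4.4}$$

For $0\le j\le J$, partition $\{1,\dots,T\}$ into consecutive intervals of length $m_j$, called *blocks of order $j$*. For such a block, set
$$\beta_I(a,t)=b_I(a)-H8^j\big(1-\chi_{\max I}(t)\big),\qquad u_I=\varphi_j(\beta_I).$$
Group the variables $u_I$ by order, and let $\Phi$ be given by Lemma 4.1. Call $I$ *active* if $\beta_I>0$.

**(2) The look-ahead terms.** These terms will absorb the error in (4.4). For $0\le j\le J$ and $1\le k\le T$, let
$$I_{j,k}=\{k+m_j+1,\dots,k+2m_j\},$$
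and consider the affine functions
$$\lambda_0=b_{I_{j,k}}(a),\qquad\lambda_i=8^j\Big(3(a_i-4A)-\frac{i-k}{m_j}\Big)\quad(k\le i\le k+2m_j).$$
Define
$$\ell_{j,k}(a)=\mathbb E\max\Big\{0,\ \max_i\big(\lambda_i-\tfrac128^{-j}\xi_i\big)\Big\},$$
where $i$ runs over $0$ and $k,\dots,k+2m_j$, and the $\xi_i$ are independent with density $\chi'$. This is a locally smoothed version of the staggered maximum used in [12]; compare [5].

The function $\ell_{j,k}$ is smooth, convex and nonnegative. Its gradient is the sum of the vectors $\nabla\lambda_i$, each weighted by the probability that the corresponding entry attains the outer maximum. Call $(j,k)$ *active* if some $\lambda_i$ is positive. If $(j,k)$ is not active, then $\ell_{j,k}$ and its derivatives vanish at $a$.

As a function of its $2m_j+2$ arguments $\lambda_i$, the expectation has second partial derivatives bounded by $C8^j$. The map $a\mapsto(\lambda_i)$ has Lipschitz constant at most $4\cdot8^j$. Hence, for admissible $(a,y)$,
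$$\ell_{j,k}\le CA8^j,\qquad\|\nabla\ell_{j,k}\|\le3\cdot8^j,\qquad\|\nabla^2\ell_{j,k}\|\le C8^{5j}.\tag{4.5}$$

Now set
$$\Lambda(a,t)=8^{-7J}t+\sum_{k=1}^T\chi_k(t)\sum_{j=0}^J8^{-8j}\ell_{j,k}(a),$$
$$G(a,t)=\kappa\big(\Phi(u(a,t))-\Phi(0)\big)+\mu\Lambda(a,t).$$
Then $G$ is smooth and convex in $a$, with $\partial_tG>0$ and $G(\cdot,0)\ge0$.

**(3) Consequences of admissibility, and proof of (i).** From now on, $(a,y)$ is admissible. For every interval $I$ of length $m_j$,
$$b_I<H8^j,\qquad b_I>0\ \Rightarrow\ e_I^\top y>\tfrac34A2^j\ \Rightarrow\ y_{\max I}>\alpha_j/2.\tag{4.6}$$
Also, $\lambda_i>0$ with $i\ne0$ implies $y_i>3A$. It follows that
$$I\text{ active, of order }j\ \Rightarrow\ \max I\le\lceil t\rceil\ \text{ and }\ y_{\max I}>\alpha_j/2,\tag{4.7}$$
$$(j,k)\text{ active}\ \Rightarrow\ y_{k+2m_j}>\alpha_j/2.\tag{4.8}$$
Thus no block is active when $t=0$, and nothing is active when $y=0$. This proves (i), with $g_*=\mu8^{-7J}T\le\mu$.

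For $j<J$, the interval $I_{j+1,k}$ lies to the right of $k+2m_j$. Since $y$ is nondecreasing,
$$\ell_{j+1,k}\ge8^{j+1}y_{k+2m_j}-A2^{j+1}-3.$$
In particular,
$$y_{k+2m_j}>\alpha_j/2\ \Rightarrow\ \ell_{j+1,k}\ge1,\qquad y_{k+2m_j}>3A\ \Rightarrow\ \ell_{j+1,k}\ge3\cdot8^j.\tag{4.9}$$
If $\lambda_0$ is the only positive entry for $(j,k)$, then $\|\nabla\ell_{j,k}\|\le1$ and the first implication applies. If another entry is positive, the second applies. Hence, in all cases,
$$\|\nabla\ell_{j,k}\|\le\ell_{j+1,k}\qquad(j<J).\tag{4.10}$$

**(4) Few terms are active.** Suppose that $G(a,t)\le1$. Then $\Phi\le\kappa^{-1}+2$. If $I$ is a block of order $j$ with $\max I\le t$, then $\beta_I=b_I$. Lemma 4.1(a), (4.3) and (4.2) give $b_I\le A2^j-2$. Thus the mean of $y$ over $I$ is at most $2\alpha_j$.

If $1\le i\le t+2-2m_j$, there is such a block inside $[i,t]$. Therefore
$$y_i\le2\alpha_j\qquad\text{whenever }1\le i\le t+2-2m_j.\tag{4.11}$$
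This holds for all $j\ge0$, being vacuous for $j>J$. Define
$$E_j=\{i\ge1:\ t+2-128m_j<i\le\lceil t\rceil\},\qquad|E_j|\le128m_j.$$
Since $2\alpha_{j+1}=\alpha_j/2$, (4.7) and (4.11) show that every active block of order $j$ ends in $E_j$. Hence there are at most $128$ of them.

Likewise, by (4.8), for each $j$ there are at most $130m_j$ active pairs $(j,k)$ with $\chi_k(t)>0$. Summing (4.5) gives
$$\Lambda\le CA,\qquad\|\nabla\Lambda\|\le C,\qquad\|\nabla^2\Lambda\|\le C.\tag{4.12}$$

**(5) Proof of (ii).** Apply (B) to the vectors $e_I$ of the active blocks. Together with Lemma 4.1(b) and the chain rule, it gives
$$\|\nabla(\Phi\circ u)\|\le C,\qquad\|\nabla^2(\Phi\circ u)\|\le C.$$
With (4.12), this proves the first two estimates for small $\kappa$ and $\mu$.

For the third, choose $k\in\{1,\dots,T\}$ with $t\in[k-1,k]$. Only $\chi_k$ can have a nonzero derivative at $t$, so
$$\partial_t\Lambda=8^{-7J}+\chi_k'\sum_{j=0}^J8^{-8j}\ell_{j,k}.$$
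Using (4.10) for $j<J$ and (4.5) for $j=J$, we obtain $\|\nabla\partial_t\Lambda\|\le C\partial_t\Lambda$.

Next, with $j$ denoting the order of $I$,
$$\partial_t(\Phi\circ u)=\chi_k'\sum_{\max I=k}H8^j\,w_j\,(\varphi_j\varphi_j')(\beta_I).$$
The sum contains at most one block of each order. The Jacobian of $u$ has norm at most $C$, so $\|\nabla w_j\|\le Cw_j$. By (4.4) and $8^je^{-20j}\le8^{-8j}$,
$$\|\nabla\partial_t(\Phi\circ u)\|\le C\,\partial_t(\Phi\circ u)+CA\,\chi_k'\sum_{\substack{\max I=k\\ I\text{ active}}}8^{-8j}.$$
For a block of order $j<J$ in the last sum, (4.7) and (4.9) give $\ell_{j+1,k}\ge1$. A block of order $J$ is covered by the term $8^{-7J}$ of $\partial_t\Lambda$. Hence the last term is at most $CA\,\partial_t\Lambda$. Altogether,
$$\|\nabla\partial_tG\|\le C(1+\kappa A/\mu)\,\partial_tG.$$

**(6) Proof of (iii).** By (4.12), we may take $\mu$ so small that $\mu\Lambda\le1/4$. Then $G\ge1/2$ implies $\Phi\ge1/(4\kappa)\ge25$, and so $\Delta\le1/300$. Write
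$$\nabla(\Phi\circ u)=\sum_Iv_Ie_I,\qquad v_I=w_ju_I\varphi_j'(\beta_I)\ge0.$$
At most $128$ of the $u_I$ of each order are nonzero. Lemma 4.1(c) therefore gives
$$\sum_{I:\,u_I\ge1}(w_ju_I)^2\ge1-3\Delta-128\Delta\ge\tfrac12.$$
By (4.3), $\sum_Iv_I^2\ge1/8$. Let $V_j$ be the sum of the $v_I$ of order $j$, and let $V=(V_j)$. Then $\|V\|^2\ge1/8$.

We now construct a test vector. Define $p^j\ge0$ by
$$p^j_i=\max\{y_i-\alpha_j/2,\,0\}\quad(i\le\lceil t\rceil),\qquad p^j_i=0\quad(i>\lceil t\rceil).$$
We have $y-p^j\in M$, so $\eta^\top p^j\ge0$ for every $\eta\in N_M(y)$. For an active block of order $j$, (4.6) and (4.7) give $e_I^\top p^j\ge A2^j/4$. Thus $p=\sum_jV_jp^j/(A2^j)$ satisfies
$$\big(\kappa\nabla(\Phi\circ u)+\eta\big)^\top p\ge\kappa\|V\|^2/4.\tag{4.13}$$

It remains to bound $\|p\|$. By (4.11), $p^j$ is supported in $E_j$. For $i\in E_j$, let $l$ be the least index with $i\in E_l$. If $l\ge1$, then $y_i\le2\alpha_l$ by (4.11). If $l=0$, then $y_i\le H=8\alpha_0$. Hence $p^j\le8\sum_{l\le j}\alpha_l\mathbf 1_{E_l}$ coordinatewise, and
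$$0\le p\le8\sum_l\Big(\sum_{j\ge l}2^{l-j}V_j\Big)8^{-l}\mathbf 1_{E_l}.$$
By (B) and Young's convolution inequality, $\|p\|\le C\|V\|$. Now (4.13) and (4.12) give $\|\nabla G+\eta\|\ge c\kappa-C\mu$. This proves (iii) for small $\mu$.

**(7) Proof of (iv).** If $G(a,k)\le1$, then (4.11) gives $y_k\le2A$. This contradicts $y_k\ge H-2$.

Let $t\le k$. By (4.7), the active blocks lie in $\{1,\dots,k\}$. Only terms $\ell_{j,k'}$ with $k'\le k$ contribute to $\Lambda$. If $k'+2m_j\le k$, such a term depends only on the first $k$ coordinates. Otherwise $\lambda_k$ is one of its entries, and
$$\lambda_k\ge8^j(12A-2)\ge\lambda_0+1,\qquad\lambda_k\ge\lambda_i+8^{-j}\quad(i>k).$$
The random perturbations lie in $[0,\frac128^{-j}]$. Thus the entries with $i=0$ or $i>k$ never attain the maximum, and they do not contribute to the gradient. □

### 4.3. The hard mapping

One copy of $G$ will force $T$ evaluations. To force many more than $n$, we place $S$ copies at decreasing scales in the same space.

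Let $B=224H$, $r_1>0$ and $r_{s+1}=r_s/B$. For $1\le s\le S$, let $U_s\in\mathbb R^{n\times3T}$ have orthonormal columns $\mathbf u_{s,1},\dots,\mathbf u_{s,3T}$. Assume the balancing condition
$$\Big\|U_l^\top\sum_{i=1}^k\mathbf u_{s,i}\Big\|_\star\le14\cdot2^{s-l}\qquad(1\le l<s\le S,\ \ 1\le k\le3T).\tag{4.14}$$
Starting from $o_0=x_0$, define
$$o_s=o_{s-1}-r_sHU_s\mathbf 1,\qquad a_s(x)=\frac{U_s^\top(x-o_s)}{r_s}=H\mathbf 1+\frac{U_s^\top(x-o_{s-1})}{r_s},$$
$$Z_s=\{z:\|U_l^\top z\|_\star\le2^{l-s-1}r_l\ \text{ for }1\le l\le s\},$$
$$X_s=o_{s-1}+r_sU_s(M-H\mathbf 1)+Z_s.\tag{4.15}$$
Put also $X_{S+1}=\{o_S\}$. All these sets are closed and convex. Let $\Pi_s$ be the projection onto $X_s$.

Let $\zeta(\tau)=\tau^2/2$ on $[0,1]$ and $\zeta(\tau)=\tau-1/2$ on $[1,\infty)$. Set
$$W_s(x)=\zeta\big(\operatorname{dist}(x,X_s)/r_s\big)\qquad(1\le s\le S+1).$$
This function is convex and continuously differentiable, with
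$$r_s\nabla W_s(x)=\frac{x-\Pi_sx}{\max\{r_s,\|x-\Pi_sx\|\}}.$$
In particular, $\nabla W_s$ is $r_s^{-2}$-Lipschitz and $r_s\|\nabla W_s\|=\min\{1,\sqrt{2W_s}\}$. Finally, put
$$f_{s,t}=W_s+G(a_s(\cdot),t),\qquad g_s=f_{s,T},\qquad P_s=\{W_s\le1\},\qquad K_s=\{g_s\le1\}.$$

The next lemma shows that each copy fits inside the flat part of the preceding one.

**Lemma 4.3.** *Under (4.14), the following hold for $1\le s\le S$.*

(i) *For $x\in P_s$, there is $y$ such that $(a_s(x),y)$ is admissible and $U_s^\top\nabla W_s(x)\in N_M(y)$.*

(ii) *On $P_{s+1}$, we have $g_s=g_*$ and $\nabla g_s=0$. Hence $g_*=\min g_s$ and*
$$P_1\supseteq K_1\supseteq P_2\supseteq\dots\supseteq K_S\supseteq P_{S+1}.$$

(iii) *Let $t\in[0,T]$ and $f_{s,t}(x)\le1$. Then $r_s\|\nabla f_{s,t}(x)\|\le2$. If also $f_{s,t}(x)\ge3/4$, then $r_s\|\nabla f_{s,t}(x)\|\ge c$.*

*Proof.* (i) Write $\Pi_sx=o_s+r_sU_sy+z$ with $y\in M$ and $z\in Z_s$. Since $\|x-\Pi_sx\|\le\frac32r_s$, we have $\|a_s(x)-y\|_\star\le\frac12+\frac32$. The statement about the normal cone follows from the optimality of $\Pi_sx$ when only $y$ is varied.

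(ii) Let $x\in P_{s+1}$ and suppose first that $s<S$. Then
$$x-o_s=r_{s+1}U_{s+1}(y-H\mathbf 1)+z+v,$$
with $y\in M$, $z\in Z_{s+1}$ and $\|v\|\le\frac32r_{s+1}$. The vector $H\mathbf 1-y$ is a convex combination of $0$ and the vectors $H\mathbf 1_{\{1,\dots,k\}}$. For $l\le s$ and $h=s+1-l$, condition (4.14) therefore gives
$$\frac{\|U_l^\top(x-o_s)\|_\star}{r_l}\le14H\,2^hB^{-h}+2^{-h-1}+\tfrac32B^{-h}\le2^{-h}.$$
For $s=S$, only the term $v$ is present, and the same bound holds.

Thus $x\in o_s+Z_s\subseteq X_s$ and $\|a_s(x)\|_\star\le1/2$. Hence $W_s$ and $\nabla W_s$ vanish at $x$, and Lemma 4.2(i) applies with $y=0$.

(iii) We have $x\in P_s$ and $G(a_s(x),t)\le1$, so $\|\nabla G\|\le1/2$. This gives the upper bound. If $W_s(x)\ge1/4$, then $r_s\|\nabla f_{s,t}(x)\|\ge2^{-1/2}-1/2$. Otherwise $G\ge1/2$, and we apply Lemma 4.2(iii) to
$$r_sU_s^\top\nabla f_{s,t}(x)=\nabla G+r_sU_s^\top\nabla W_s(x).\qquad\square$$

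We define a field $Y$ on closed layers by
$$Y(x)=\begin{cases}\nabla W_1(x),&W_1(x)\ge1,\\[2pt] \nabla f_{s,t}(x)\big|_{t=t_s(x)},&W_s(x)\le1\le g_s(x),\\[2pt] \nabla g_s(x)+(1-g_s(x))\nabla W_{s+1}(x),&g_s(x)\le1\le W_{s+1}(x).\end{cases}\tag{4.16}$$
Here $t_s(x)\in[0,T]$ is the unique solution of $f_{s,t}(x)=1$. It exists because $f_{s,0}=W_s$ on $P_s$ and $\partial_tG>0$. Set
$$\widehat F=Y/\|Y\|\ \text{ on each of these layers},\qquad\widehat F=r_{S+1}\nabla W_{S+1}\ \text{ on }P_{S+1}.$$

**Lemma 4.4.** *Under (4.14), the mapping $\widehat F$ is well defined on $\mathbb R^n$, pseudo-monotone and $(C/r_S)$-Lipschitz. It satisfies $\|\widehat F\|\le1$ everywhere and $\|\widehat F\|=1$ outside $P_{S+1}$. Moreover,*
$$\widehat F(o_S)=0,\qquad\|o_S-x_0\|\le4H\sqrt T\,r_1.$$

*Proof.* The last two assertions follow directly from the definitions. We prove the others in three parts.

**(1) The definition is consistent.** On the outer layer, $\|Y\|=1/r_1$. On a layer of the second type, $\|Y\|\ge c/r_s$ by Lemma 4.3(iii).

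On a layer of the third type, $\Pi_{s+1}x$ minimizes $g_s$. Convexity then gives $\nabla g_s(x)^\top\nabla W_{s+1}(x)\ge0$. Hence
$$\|Y\|\ge\max\{\|\nabla g_s\|,\ (1-g_s)/r_{s+1}\}\ge c/r_s,$$
where Lemma 4.3(iii) is used when $g_s\ge3/4$.

Since $K_s\subseteq\{W_s<1\}$ and $P_{s+1}\subseteq\{g_s<1\}$, only consecutive layers meet. Where $g_s=1$, both formulas give $\nabla g_s$. Where $W_s=1$, both give a positive multiple of $\nabla W_s$, by Lemmas 4.2(i) and 4.3(ii). Also $r_{S+1}\|\nabla W_{S+1}\|=1$ where $W_{S+1}=1$. So the definitions of $\widehat F$ agree.

**(2) Lipschitz continuity.** On a layer of the second type, the implicit function theorem gives $\nabla t_s=-Y/\partial_tG$. By Lemmas 4.2(ii) and 4.3(iii), the derivative of $x\mapsto\nabla G(a_s(x),t_s(x))$ has norm at most
$$\frac{\|\nabla^2G\|}{r_s}+\frac{\|\nabla\partial_tG\|}{\partial_tG}\,\|Y\|\le\frac C{r_s}.$$
Thus $Y$ is $(C/r_s^2)$-Lipschitz along every segment in this layer.

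The same holds on a layer of the third type. Indeed, on the convex set $K_s$ we have $0\le g_s\le1$ and $\|\nabla g_s\|\le2/r_s$, and $\nabla g_s$ is $(C/r_s^2)$-Lipschitz there.

With the lower bounds from part (1), $\widehat F$ is $(C/r_S)$-Lipschitz along every segment in one of these layers. This is also clear for the outer layer and for $P_{S+1}$. The nested convex sets of Lemma 4.3(ii) divide any segment into finitely many such segments. Adding the estimates proves the global bound.

**(3) Pseudo-monotonicity.** Consider the following ordered family of differentiable convex functions:

- first, $W_1-\tau$, with $\tau$ decreasing through $(0,\infty)$;
- next, for $s=1,\dots,S$ in turn, the functions $f_{s,t}$ with $t$ increasing through $[0,T)$, followed by $g_s+\theta e^{W_{s+1}}$ with $\theta$ increasing through $[0,\theta_*)$, where $\theta_*=(1-g_*)/e$;
- last, $W_{S+1}+\tau$, with $\tau$ increasing through $[0,1]$.

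Within each group, the functions increase strictly at every point. At the omitted endpoint of a group, the sublevel set at level $1$ equals that of the first function of the next group. For $\theta=\theta_*$, this follows from $g_s\ge g_*$, with equality on $P_{s+1}$. Consequently,
$$f'\text{ comes after }f\quad\Rightarrow\quad\{f'\le1\}\subseteq\{f<1\}.\tag{4.17}$$

For each $x$, the family contains a function $f^x$ such that $f^x(x)=1$ and $\widehat F(x)$ is a positive multiple of $\nabla f^x(x)$. For $x\in K_s\setminus P_{s+1}$, take $\theta=(1-g_s(x))e^{-W_{s+1}(x)}$. The other cases are immediate from the definition.

Suppose that $\widehat F(y)^\top(x-y)\ge0$. By convexity, $f^y(x)\ge1$. By (4.17), $f^x$ does not come after $f^y$. Hence $f^x(y)\le1=f^x(x)$, and convexity gives $\widehat F(x)^\top(x-y)\ge0$. □

### 4.4. The lower bound

We choose the matrices $U_s$ while the method runs. This is the resisting-oracle technique of [12], with Lemma 4.2(iv) playing the role of a zero-chain property [2]. To obtain (4.14), we freeze linear forms once they become large, an idea taken from discrepancy theory [11].

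**Lemma 4.5.** *Let $T$ be a power of $64$, and let $n\ge16T$, $S\ge1$ and $r_1>0$. For every deterministic method, there are $U_1,\dots,U_S$ satisfying (4.14) such that its first $ST$ evaluation points on $\widehat F$ all have $\|\widehat F(q_i)\|=1$.*

*Proof.* We work in $S$ stages. In stage $s$, the matrices $U_l$ with $l<s$ are already fixed. We choose the columns of $U_s$ in steps $k=1,\dots,3T$, and we answer one query in each of the first $T$ steps.

**(1) Choice of a column.** At step $k$, let $\widetilde U$ consist of the $k-1$ columns chosen so far, padded with zero columns. Let $\widetilde Z$ and $\widetilde X$ be defined as $Z_s$ and $X_s$ in (4.15), with $\widetilde U$ in place of $U_s$.

If $k\le T$, receive the next query $q$, and let $\tilde q$ be its projection onto $\widetilde X$. *Record* the two vectors $q-o_{s-1}$ and $q-\tilde q$.

A dyadic interval is an interval $\{(i-1)2^j+1,\dots,i2^j\}$ contained in $\{1,\dots,3T\}$. For $l<s$ and a dyadic interval $I$, call $U_le_I$ *frozen* if
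$$\Big|(U_le_I)^\top\sum_{i<k}\mathbf u_{s,i}\Big|\ge2^{s-l}.$$
Choose the unit vector $\mathbf u_{s,k}$ orthogonal to the previous columns of $U_s$, to all vectors recorded in this stage, and to all frozen vectors.

To see that this is possible, fix $h=s-l$ and a length $2^j$. The corresponding vectors $U_le_I$ are orthonormal, and there are at most $3T2^{-j}$ of them. By Bessel's inequality, at most $3T4^{-h}$ of them are frozen. Taking the geometric mean of these two bounds, the total number of frozen vectors is at most
$$3T\sum_{h\ge1}\sum_{j\ge0}2^{-h-j/2}<11T.$$
So there are fewer than $3T+2T+11T\le n$ orthogonality conditions.

**(2) Balancing.** The form $(U_le_I)^\top\sum_{i\le k}\mathbf u_{s,i}$ changes by at most $1$ in each step, and it stays constant once frozen. Its absolute value is therefore at most $2^{h+1}$. Every interval is a disjoint union of dyadic intervals, with at most two of each length. Hence the left side of (4.14) is at most
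$$2\cdot2^{h+1}\sum_{j\ge0}2^{-j/2}<14\cdot2^h.$$

**(3) The projection of a query is already determined.** Consider the query $q$ of step $k\le T$. We claim that $\Pi_sq=\tilde q$, however the construction continues. Write
$$\tilde q=o_{s-1}+r_s\widetilde U(y-H\mathbf 1)+z,\qquad y\in M,\quad z\in\widetilde Z.$$
We may take $y_i=H$ for $i\ge k$. The columns $\mathbf u_{s,i}$ with $i\ge k$ are orthogonal to the two recorded vectors and to the range of $\widetilde U$. Hence they are orthogonal to $z$. Thus $U_s^\top z=\widetilde U^\top z$, so $z\in Z_s$ and $\tilde q\in X_s$.

Now let $x'=o_{s-1}+r_sU_s(y'-H\mathbf 1)+z'$ be any point of $X_s$. Truncation does not increase $\|\cdot\|_\star$, so $Z_s\subseteq\widetilde Z$. Therefore
$$x''=o_{s-1}+r_s\widetilde U(y'-H\mathbf 1)+z'\in\widetilde X.$$
The difference $x'-x''$ is orthogonal to $q-\tilde q$. It follows that
$$(q-\tilde q)^\top(x'-\tilde q)=(q-\tilde q)^\top(x''-\tilde q)\le0,$$
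which proves the claim.

**(4) The answer is already determined.** By part (3), $W_s(q)$ and $\nabla W_s(q)$ are known at step $k$. So is $a_s(q)$, whose coordinates with index $i\ge k$ equal $H$.

If $W_s(q)>1$, then $q\notin K_s$. In this case, (4.16) expresses $\widehat F(q)$ through the earlier stages and $\nabla W_s(q)$.

If $W_s(q)\le1$, then Lemmas 4.3(i) and 4.2(iv) show that $q\notin K_s$ and $t_s(q)<k$. They also show that $U_s\nabla G(a_s(q),t_s(q))$ involves only the first $k$ columns of $U_s$.

In both cases, we can return the true value $\widehat F(q)$ at the end of step $k$. It has norm $1$, because $P_{S+1}\subseteq K_s$. □

We can now prove the main theorem.

**Theorem 4.1.** *There is an absolute constant $c>0$ with the following property. Let $n\ge1$, let $\omega$ be a concave modulus, and let $0<\delta\le R$. For every deterministic method, there is $F\in\mathcal F_n(\omega,R)$ such that*
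$$\|F(q_i)\|\ge\tfrac12\,\omega(\delta)\qquad\text{for all }\ i\le c\,n\log\Big(1+\frac{R^2}{n\delta^2}\Big).$$

*Proof.* Put $Q=R/\delta$. If a mapping is $(1/\delta)$-Lipschitz and bounded in norm by $1$, then its multiple by $\omega(\delta)/2$ has modulus $\omega$. This follows from the concavity estimate
$$\omega(\tau)\ge\omega(\delta)\min\{1,\tau/\delta\}.$$

Let $C_0$ be the constant in Lemma 4.4, and put $\Gamma=\max\{B,4HC_0\}$. Suppose that $T$ is a power of $64$, that $S\ge1$, and that
$$16T\le n,\qquad\Gamma^S\sqrt T\le Q.\tag{4.18}$$
Take $r_S=C_0\delta$ and $F=\frac12\omega(\delta)\widehat F$. The zero $o_S$ is within distance $4H\sqrt T\,B^{S-1}C_0\delta\le R$ of $x_0$, so $F\in\mathcal F_n(\omega,R)$. Applying Lemma 4.5 to the method with rescaled answers, we obtain $ST$ evaluation points with residual $\omega(\delta)/2$. It remains to choose the parameters.

*Case 1: $Q<\Gamma$.* Here $\Psi_n(Q)\le Q^2<\Gamma^2$, and the assertion is vacuous for $c\le\Gamma^{-2}$.

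*Case 2: $Q\ge\Gamma$ and $n\ge16$.* Let $T$ be the largest power of $64$ not exceeding $\min\{n/16,\,Q^2/\Gamma^2\}$, and let
$$S=\Big\lfloor\frac{\log(Q/\sqrt T)}{\log\Gamma}\Big\rfloor\ge1.$$
Then (4.18) holds. If $Q^2/\Gamma^2\le n/16$, then $ST\ge Q^2/(64\Gamma^2)\ge c\Psi_n(Q)$. Otherwise $T\ge n/1024$, and
$$S\ge\frac{\log(Q^2/T)}{4\log\Gamma}\ge\frac{\log(1+Q^2/n)}{8\log\Gamma},$$
because $Q^2/T\ge2$ and $T\le n$. Again $ST\ge c\Psi_n(Q)$.

*Case 3: $Q\ge\Gamma$ and $n<16$.* Now $\Psi_n(Q)\le C\lfloor\log_2Q\rfloor$, and bisection suffices. Fix a unit vector $v$. For $|\xi|\le R$, the monotone mapping
$$F(x)=\frac{\omega(\delta)}2\max\Big\{-1,\ \min\Big\{1,\ \frac{v^\top(x-x_0)-\xi}\delta\Big\}\Big\}\,v$$
belongs to $\mathcal F_n(\omega,R)$. Start with the interval $[-R,R]$. If a query $q$ has $v^\top(q-x_0)$ at least equal to the current midpoint, answer $\frac12\omega(\delta)v$ and keep the left half. Otherwise answer $-\frac12\omega(\delta)v$ and keep the right half. After $\lfloor\log_2Q\rfloor$ queries, the interval has length at least $2\delta$. Taking $\xi$ to be its midpoint makes all answers correct. □

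**Corollary 4.1 (Optimal Complexity).** *Let $\omega(\tau)=L\tau^\nu$ with $0<\nu\le1$. Let $N(\varepsilon)$ be the least number of evaluations with which a deterministic method reaches residual at most $\varepsilon$ on every $F\in\mathcal F_n(\omega,R)$. For all $n\ge1$ and $0<\varepsilon\le LR^\nu/4$, with $Q=R(L/\varepsilon)^{1/\nu}$,*
$$c\,16^{-1/\nu}\,\Psi_n(Q)\le N(\varepsilon)\le83\,\Psi_n(Q).$$
*In particular, for $\nu=1$,*
$$N(\varepsilon)=\Theta\Big(n\log\Big(1+\frac{L^2R^2}{n\varepsilon^2}\Big)\Big)$$
*with absolute constants.*

*Proof.* By concavity of the logarithm, $\Psi_n(\lambda Q)\le\lambda^2\Psi_n(Q)$ for $\lambda\ge1$. Also $\Psi_n(Q)\ge\log2$ for $Q\ge1$. The upper bound now follows from Theorem 3.1 with $\delta=(\varepsilon/L)^{1/\nu}$. The lower bound follows from Theorem 4.1 with $\delta=(4\varepsilon/L)^{1/\nu}\le R$, for which $\omega(\delta)/2>\varepsilon$. □

**Remark 4.1.** When $n\ge R^2/\delta^2$, centroids are unnecessary. Replace Step 4 by $x_{k+1}=x_k-\frac\delta2d_k$. Lemma 3.1 then gives
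$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-\delta^2/4.$$
This extragradient-type method stops within $2+8R^2/\delta^2$ evaluations, which is the order found in [3]. In this regime $\Psi_n(R/\delta)\ge(\log2)R^2/\delta^2$, so the count matches Theorem 4.1.

## 5. Conclusions

We have determined, up to constant factors and in every dimension, the deterministic evaluation complexity of unconstrained Lipschitz and Hölder pseudo-monotone equations. In the Lipschitz case, the $\mathcal O(\varepsilon^{-4})$ bound of [16] is replaced by the optimal order $n\log(1+L^2R^2/(n\varepsilon^2))$. No deterministic choice of search direction, line search, inertia or relaxation based on values of $F$ can improve this order. The lower bound does not cover randomized methods or methods with access to Jacobians, and the upper bound counts evaluations rather than arithmetic operations.
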